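# How Many Landmarks Does Reweighted 3D Pose Recovery Need? Sharp Thresholds for Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary methods for monocular 3D pose fit $p$ image landmarks by $Y\approx\sum_{i=1}^D M_iB_i$, where each of the $s$ active blocks $M_i$ is a scaled pair of orthonormal rows. Wangni et al. solve a sequence of weighted spectral-norm programs, with weights given by a leaky capped $\ell_1$ regularizer (LCNR). We determine how far this scheme can be improved when the dictionary is Gaussian, the scales are i.i.d. from a bounded atomless law, and $p,D$ grow in proportion to $s$.

If $p/s<9/4$, every weighted program with a bounded solution set has non-vanishing error, even with weights computed from the true pose. If
$$p/s<\rho_*=2.6007\ldots,$$
no concave regularizer makes the stages converge to the pose. Both bounds are sharp without noise. LCNR attains the second from a warm start, and from zero when the scales are spread over enough orders of magnitude.

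These barriers come from the relaxation. An explicit message-passing iteration has asymptotic mean squared error at most
$$2r^t+O(\sigma^2),\qquad r<1,$$
after $t$ steps at noise level $\sigma$, for any $p/s>2$. This holds if the scales are sufficiently spread, or if $D=s$ and their density is nonincreasing. No estimator can lower the constant 2 in this statement.

## 1. Introduction

A common way to lift 2D landmarks to 3D is to express the pose as a sparse combination of basis poses [3]. Zhou et al. [2] gave each basis its own rotation and relaxed the problem to a sum of spectral norms. On Gaussian dictionaries they observed a phase transition in the number of landmarks.

Wangni et al. [1] combined this relaxation with multi-stage reweighting [4]. Their regularizer keeps a small slope, the leak, on large coefficients, and they report worse results without it. They also state an error bound that decays geometrically over the stages. Its proof bounds the image of the error below by a multiple of the error itself. Once $p<3s$, no such inequality holds for all errors, even on the true support. In this range recovery has to exploit orthogonality.

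The closest theory concerns a fixed convex program. Chandrasekaran et al. [5] bounded the number of independent Gaussian measurements needed to recover one orthogonal matrix. The statistical dimension [6] gives sharp thresholds for such measurements, and $\rho_*$ is the value it would predict for equal weights and known support. In pose recovery both image coordinates share one dictionary, so those theorems do not apply directly. Ghane et al. [7] recently gave a min–max theorem for fixed programs with such shared designs. Celentano and Montanari [8] proved barriers for convex penalties in scalar regression. A lower bound for reweighting must also hold for weights that depend on the dictionary and the data.

On the algorithmic side, approximate message passing (AMP) [9] with James–Stein shrinkage beats convex block-sparse recovery and becomes optimal as the blocks grow [10, 11]. We borrow this idea. Our blocks have fixed size, however, and treating them as unstructured would cost $3s$ landmarks.

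In this work we prove the following thresholds in the Gaussian model of Assumption 1. We know of no earlier sharp threshold for reweighting in this model.

| Method | Threshold for $p/s$ | Setting in which it is attained |
|---|---|---|
| Any concave regularizer | $2.6007\ldots$ | LCNR without noise, with a warm start or spread scales |
| Any weights | $9/4$ | Oracle weights without noise |
| Any noise-stable estimator | $2$ | AMP with spread scales, or with $D=s$ and a nonincreasing density |

The lower bounds use one approximate null vector that refutes all admissible weights at once. We construct it with AMP, following the certificate method of [12] and the overlap contraction of [13]. The algorithm rests on a closed-form risk bound for a shrunken polar factor.

## 2. Monocular 3D Pose Recovery

Stack the bases $B_i\in\mathbb R^{3\times p}$ and the blocks $M_i\in\mathbb R^{2\times3}$ so that $MB=\sum_iM_iB_i$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms.

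**Assumption 1.** As $s\to\infty$, $p/s\to\rho>0$ and $D/s\to\kappa\in[1,\infty)$. The entries of $B$ are i.i.d. $\mathcal N(0,1/p)$. The pose $\bar M$ is independent of $B$ and vanishes outside a set $S$ of size $s$. For $i\in S$,
$$\bar M_i=c_iQ_i,\qquad Q_iQ_i^\top=I_2 .$$
The $c_i$ are i.i.d. from an atomless law $\mu$ on $(0,1]$, and the $Q_i$ are arbitrary. We observe $Y=\bar MB+\Xi$, with independent noise having i.i.d. $\mathcal N(0,\sigma^2)$ entries.

This covers the distributions in the synthetic experiment of [2]. The error is
$$\mathcal L(M)=\|M-\bar M\|/\sqrt s ,$$
which is the metric of [1] up to normalization and a factor of at most $\sqrt2$.

Call $M$ **$\eta$-accurate** if $\|M_i-\bar M_i\|_2\le\eta c_i$ for all but at most $\eta s$ indices in $S$. Choose $u>0$ with $\mu((0,u])<\eta/4$. With probability tending to one (w.h.p.), every $M$ that is not $\eta$-accurate has $\mathcal L(M)^2\ge\eta^3u^2/2$.

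We measure how concentrated the scales are by
$$\delta(\mu)=\sup_{u>0}\mu((u,2u]).$$
For example, $c=U^k$ with $U$ uniform has $\delta=1-2^{-1/k}$. "Spread" means that $\delta$ is small in terms of $\rho$ and $\kappa$.

Let $E=[I_2\ \ 0]$ and write $Q_i=EO_i$ with $O_i$ orthogonal. Replacing $(M_i,B_i)$ by $(M_iO_i^\top,O_iB_i)$ preserves the law of $B$ and its independence from the pose. It also commutes with the methods of Sections 3 and 4. Except in Theorem 4, we therefore take $Q_i=E$.

Throughout, $G$ is a standard Gaussian $2\times3$ matrix and $C$ is a constant independent of $s$.

## 3. Reweighted Spectral Norm Regularizers

**Definition 1.** A *stage* with weights $\lambda_i\ge0$ is one of the programs
$$\min_M\ \tfrac12\|Y-MB\|^2+\sum_i\lambda_i\|M_i\|_2,\qquad\qquad \min_{MB=Y}\ \sum_i\lambda_i\|M_i\|_2 .$$
A *stage solution* is a minimizer of a stage whose solution set is bounded. Boundedness is automatic for positive weights. An infinite weight means $M_i=0$.

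A concave nondecreasing regularizer sets $\lambda_i=w(\|M_i'\|_2)$, where $M'$ is the previous iterate and $w\ge0$ is its nonincreasing slope. For LCNR,
$$w=\alpha\ \text{ on }[0,\tau],\qquad w=\beta\ \text{ on }(\tau,\infty),\qquad 0<\beta<\alpha .$$

We use orthonormal coordinates $(a,n,o)\in\mathbb R\times\mathbb R^2\times\mathbb R^3$ on $2\times3$ matrices:
$$a=\frac{X_{11}+X_{22}}{\sqrt2},\quad n=\frac{(X_{11}-X_{22},\,X_{12}+X_{21})}{\sqrt2},\quad o=\Big(\frac{X_{12}-X_{21}}{\sqrt2},X_{13},X_{23}\Big).$$
The largest eigenvalue of the symmetric part of $XE^\top$ is $d(X)=(a+|n|)/\sqrt2$. In particular,
$$\|cE+H\|_2\ge c+d(H).\tag{1}$$

**Lemma 1.** Suppose $\|M-cE\|_2\le\eta c$ with $c>0$ and $\eta<1$, and let $V\in\lambda\,\partial\|M\|_2$. Then $\|V\|_*=\lambda$, and for all $H$,
$$\langle V,H\rangle\le\lambda\,\big(d(H)+2\eta\|H\|\big).$$

**Proof.** Both singular values of $M$ lie within $\eta c$ of $c$. Its polar factor $Q$ thus satisfies $\|M-cQ\|_2\le\eta c$, so $\|Q-E\|_2\le2\eta$. Subgradients are convex combinations of matrices $uu^\top Q$ with $|u|=1$. Hence $V=WQ$ with $W\succeq0$ and $\operatorname{tr}W=\lambda$. The bound follows from $\langle V,H\rangle=\langle W,HQ^\top\rangle$. ∎

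Free weights and equal weights correspond to the two sets
$$K_1=\{WE:W\succeq0\}=\{o=0,\ |n|\le a\},\qquad K_2=K_1\cap\{a=t_*\}.$$
Here $t_*\approx0.648$ is the unique solution of $t=\int_t^\infty e^{-x^2/2}dx$. Set
$$\rho_*=2+e^{-t_*^2/2}-t_*^2/2=2.6007\ldots$$

**Definition 2.** A map $f:\mathbb R^{2\times3}\to\mathbb R^{2\times3}$ is *equivariant* if it commutes with $X\mapsto OX\operatorname{diag}(O^\top,1)$ for all $O\in O(2)$. A Lipschitz equivariant map is *balanced* if
$$\mathbb E\langle f(G),G-f(G)\rangle=0,\qquad \mathbb E\|\nabla f(G)\|^2<\mathbb E\|f(G)\|^2 .$$
We write $\rho(f)=\frac12\mathbb E\|f(G)\|^2$.

**Proposition 1.** Let $P_j$ be the projection onto $K_j$, and let $f_j=\mathrm{id}-P_j$. Both maps are balanced, and
$$\rho(f_1)=\tfrac94,\qquad d(f_1(X))\le0\ \text{ for all }X,\qquad \rho(f_2)=\rho_*,\qquad \mathbb E\,d(f_2(G))=0 .$$
For small $\epsilon>0$ there are scalars $u_\epsilon,u'_\epsilon$ such that
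$$f_j^-=u_\epsilon(f_j-\epsilon E),\qquad f_j^+=\mathrm{id}-u'_\epsilon(P_j+\epsilon E)$$
are balanced. As $\epsilon\to0$, both scalars tend to 1 and $\rho(f_j^\pm)\to\rho(f_j)$.

**Proof.** Both sets are invariant, so the projections are equivariant.

The set $K_1$ is a self-dual cone in the coordinates $(a,n)$. Moreau's decomposition gives $\langle f_1,P_1\rangle=0$, $d(f_1)\le0$ and $\mathbb E\|f_1\|^2=3+\frac32$.

For $K_2$, we have $\Pr(|n(G)|>x)=e^{-x^2/2}$. Therefore
$$\mathbb E(|n|-t_*)_+=t_*,\qquad \mathbb E(|n|-t_*)_+^2=2e^{-t_*^2/2}-2t_*^2 .$$
The map $f_2$ keeps $o$, replaces $a$ by $a-t_*$, and shortens $n$ to length $(|n|-t_*)_+$. This gives $\mathbb E\,d(f_2)=0$, $\mathbb E\langle f_2,P_2\rangle=-t_*^2+t_*^2=0$ and $\mathbb E\|f_2\|^2=2\rho_*$.

Each Jacobian $\nabla f_j$ is symmetric with eigenvalues in $[0,1]$. The eigenvalue in the direction that rotates $n$ lies in $(0,1)$ when $|n|>\max(|a|,t_*)$. Gaussian integration by parts then gives
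$$\mathbb E\|\nabla f_j\|^2<\mathbb E\operatorname{div}f_j=\mathbb E\langle G,f_j\rangle=\mathbb E\|f_j\|^2 .$$

Finally, take $u_\epsilon=\mathbb E\langle G,f_j\rangle/\mathbb E\|f_j-\epsilon E\|^2$ and $u'_\epsilon=\mathbb E\langle G,P_j\rangle/\mathbb E\|P_j+\epsilon E\|^2$. These enforce the equality in Definition 2. The remaining claims follow by continuity. ∎

## 4. Iterative Polar Shrinkage

We now describe a method that does not solve weighted programs.

**Definition 3.** Let $X$ have singular values $x_1\ge x_2>0$ and polar factor $Q$, and put $m=(x_1+x_2)/2$. The *polar shrinker* is
$$\psi(X)=(m-1/m)\,Q .$$

The algorithm uses $\tilde\psi=\chi\,\xi\,\psi$, extended by zero where $x_2=0$, with
$$\chi=\min\Big\{1,\frac{Nx_2^2}{1+x_1^2}\Big\},\qquad \xi=\min\big\{1,(\|X\|/T-1)_+\big\}.$$
The factor $\chi$ makes the map Lipschitz, and $\xi$ removes inactive bases. For $T=0$ we set $\xi=1$. Starting from $M^0=0$ and $Z^{-1}=0$, iterate
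$$Z^t=Y-M^tB+b_tZ^{t-1},\qquad M_i^{t+1}=v_t\,\tilde\psi\Big(\frac{M_i^t+Z^tB_i^\top}{v_t}\Big).\tag{2}$$
The scalars $b_t$ and $v_t=\sqrt{q_{tt}}$ come from Lemma 2 below. They are computed offline from $\mu,\rho,\kappa,\sigma$. One step costs $O(pD)$ operations, including one $2\times3$ SVD per basis.

## 5. Theoretical Analysis

We use two standard facts about an $n_1\times n_2$ standard Gaussian matrix $A$ with $n_2/n_1$ bounded away from 1 from below.

* In the real or complex case, its singular values lie between two positive multiples of $\sqrt{n_1}$, except with exponentially small probability. This is [18] together with Gaussian concentration.
* In the real case, w.h.p. $\|Az\|_1\ge n_1|z|/C$ for all $z$. This is Kashin's theorem [17] together with the first fact.

We also use state evolution for AMP. Set $c_i=0$ outside $S$. Let $c$ have law $\mu$ with probability $1/\kappa$, and equal 0 otherwise.

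**Lemma 2 (state evolution).** Let $F_t(X,c)$ be Lipschitz and equivariant in $X$, and let $g$ be affine. From $H_i^0=g(c_i)E$ and $Z^{-1}=0$, run
$$Z^t=\Xi-H^tB+b_tZ^{t-1},\qquad X^t=H^t+Z^tB^\top,\qquad H_i^{t+1}=F_t(X_i^t,c_i).$$
Define $\mathsf H^0=g(c)E$ and $\mathsf H^{t+1}=F_t(\mathsf X^t,c)$. Here the $\mathsf X^t$ are centered, jointly Gaussian and independent of $c$, with $\operatorname{Cov}(\mathsf X^t,\mathsf X^u)=q_{tu}I_6$, and
$$q_{tu}=\sigma^2+\frac{\kappa}{2\rho}\mathbb E\langle\mathsf H^t,\mathsf H^u\rangle,\qquad b_{t+1}=\frac{\kappa}{2\rho}\mathbb E\operatorname{div}F_t(\mathsf X^t,c).$$
Suppose all $q_{tt}>0$. For fixed $t,u$, in probability, $\langle Z^t,Z^u\rangle/2p\to q_{tu}$. Also in probability, the empirical law of $(X_i^0,\dots,X_i^t,c_i)$ converges to the law of $(\mathsf X^0,\dots,\mathsf X^t,c)$ in the Wasserstein distance $W_2$.

This is a special case of the matrix-valued, non-separable theorem of Gerbelot and Berthier [14, Section 3 and Appendix B], which extends [15, 16]. We use the deterministic form of the memory coefficient, as in [15]. In general the covariances and memory coefficients are $2\times2$ matrices. By equivariance and induction they commute with $O(2)$, so here they are scalars.

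**Lemma 3.** Let $f$ be balanced and $\zeta>0$. There are matrices $X_i$, $i\in S$, independent of the scales, whose empirical law converges in probability in $W_2$ to the law of $G$, and for which the following holds w.h.p.

1. If $\rho<\rho(f)$, then $\big\|\sum_{S}f(X_i)B_i\big\|\le\zeta\sqrt s$.
2. If $\rho>\rho(f)$, there is $\Lambda\in\mathbb R^{2\times p}$, depending only on the active bases, with $\|\Lambda\|^2\le3p$ and
$$\sum_S\big\|\Lambda B_i^\top-(X_i-f(X_i))\big\|^2\le\zeta^2s .$$

**Proof.** Put $p'=\lfloor\rho(f)s\rfloor$. Append independent columns to the active bases, or delete columns, to reach $p'$ columns. Multiply by $\sqrt{p/p'}$ and call the result $B'$.

Apply Lemma 2 to $B'$ with $\kappa=1$, $\sigma=0$, $F_t=f$ and $g=\sqrt{\rho(f)}$. Balance gives $q_{tt}=1$ and $b_{t+1}=1$ for all $t$.

Expand $f$ in Hermite polynomials and use $1-q^k\le k(1-q)$ for $|q|\le1$. This yields
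$$1-q_{t+1,t}=\frac{\mathbb E\|f(\mathsf X^t)-f(\mathsf X^{t-1})\|^2}{2\,\mathbb E\|f\|^2}\le\frac{\mathbb E\|\nabla f\|^2}{\mathbb E\|f\|^2}\,(1-q_{t,t-1}).$$
Hence $q_{t+1,t}\to1$. The recursion also gives
$$H^{t+1}B'=Z^t-Z^{t+1},\qquad Z^tB'^\top-(X^t-H^{t+1})=H^{t+1}-H^t .$$
The squared norm of each right side, divided by $s$, tends to $4\rho(f)(1-q_{t+1,t})$. Fix $t$ large and take $X=X^t$. In case 2, take $\Lambda=\sqrt{p/p'}\,[Z^t\ \ 0]$. ∎

### 5.1 Lower bounds for reweighting

**Theorem 1.** Under Assumption 1, in each case below there is $\eta>0$ such that the conclusion holds w.h.p., simultaneously for all inputs $Y$.

**(a)** If $\rho<9/4$, no stage solution is $\eta$-accurate, whatever the weights.

**(b)** If $\rho<\rho_*$, no stage solution with weights $\lambda_i=w(\|M'_i\|_2)$ is $\eta$-accurate, for any nonincreasing $w\ge0$ and any $\eta$-accurate $M'$.

Thus below $\rho_*$ two consecutive iterates are never both accurate, even if an oracle chooses a new concave regularizer at every stage.

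**Proof.** Take $j=1$ for (a) and $j=2$ for (b). Fix $\epsilon\in(0,1)$ so that $f_j^-$ is balanced and $\rho<\rho(f_j^-)$. For any $\zeta>0$, Lemma 3 gives
$$H_i=f_j(X_i)-\epsilon E,\qquad \Big\|\sum_SH_iB_i\Big\|\le\zeta\sqrt s .$$
Put $d_i=d(f_j(X_i))$, so that $d(H_i)=d_i-\epsilon$.

By $W_2$ convergence there is a function $\omega$, independent of $\zeta$ and with $\omega(x)\to0$ as $x\to0$, such that for each fixed $x>0$, w.h.p.
$$\sum_{i\in J}(1+\|H_i\|+|d_i|)^2\le\omega(x)^2s\qquad\text{for all }J\subseteq S,\ |J|\le xs .\tag{3}$$

Suppose $\hat M$ contradicts the theorem. Let $I\subseteq S$ be the set of indices at which $\hat M$, and in (b) also $M'$, has relative error at most $\eta$. Then $|S\setminus I|\le2\eta s$. Optimality gives a matrix $\Lambda$ with
$$\Lambda B_i^\top\in\lambda_i\,\partial\|\hat M_i\|_2\qquad(i\in I).$$

If $\Lambda=0$, Lemma 1 gives $\lambda_i=0$ on $I$. For small $\eta$ we have $3|I|>p$, so the solution set contains a line. This is excluded by Definition 1.

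We may therefore rescale $\Lambda$ and the weights together so that $\|\Lambda\|=\sqrt s$. Put $\nu_i=\|\Lambda B_i^\top\|_*$, which equals $\lambda_i$ on $I$. Since $\rho<3$, the two Gaussian facts, applied to the rows of $\Lambda$, give
$$\sum_S\nu_i\ge\gamma_0s,\qquad \sum_S\nu_i^2\le Cs,\tag{4}$$
with constants depending only on $\rho$.

Apply Lemma 1 on $I$, and Cauchy–Schwarz with (3) and (4) to the remaining terms:
$$-\zeta s\le\sum_S\langle\Lambda B_i^\top,H_i\rangle\le\sum_I\lambda_id_i-\epsilon\gamma_0s+C\big(\eta+\omega(2\eta)\big)s .$$
With $\zeta=\epsilon\gamma_0/4$ and $\eta$ small, we obtain
$$\sum_I\lambda_id_i\ge\epsilon\gamma_0s/2 .\tag{5}$$
In case (a) every $d_i\le0$, which contradicts (5).

In case (b), we show that monotone weights cannot correlate with the $d_i$. By (4), at most $Cs/L^2$ weights in $I$ exceed $L$. With $I_u=\{i\in I:\lambda_i>u\}$, it follows that
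$$\sum_I\lambda_id_i\le C\,\omega(C/L^2)\,s+\int_0^L\sum_{i\in I_u}d_i\,du .$$

Split $(0,1]$ into $k$ intervals of $\mu$-mass $1/k$, and group $S$ by the interval containing $c_i$. The $d_i$ are independent of the scales. Their average tends to 0 by Proposition 1, and their mean square is bounded. By Chebyshev's inequality, each group has $s/k+o(s)$ members and its $d_i$ sum to $o(s)$.

Since $w$ is nonincreasing, for each $u$ there is $x\in[0,\infty]$ with
$$\{i\in I:c_i<x/(1+\eta)\}\subseteq I_u\subseteq\{i\in I:c_i\le x/(1-\eta)\}.$$
If $\eta$ is small in terms of $k$ and $\mu$, the range between these two cutoffs meets at most two intervals, whatever $x$ is. So $I_u$ differs from a union of groups in at most $(3/k+2\eta)s$ indices. By (3),
$$\frac1s\sum_I\lambda_id_i\le C\,\omega(C/L^2)+L\,\omega(3/k+2\eta)^2+o(1).$$
Choose $L$ large, then $k$ large, then $\eta$ small. This contradicts (5). None of the events used depends on $Y$, $M'$ or the weights. ∎

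### 5.2 Both bounds are attained

Write $e_i(H)=|n(H_i)|$ for $i\in S$, and $e_i(H)=\|H_i\|$ otherwise.

**Lemma 4.** If $\rho>2$, there is $\gamma_1=\gamma_1(\rho,\kappa)>0$ such that w.h.p.
$$\sum_ie_i(H)\ge\gamma_1\sqrt s\,\|H\|\qquad\text{whenever }HB=0 .$$

**Proof.** Let $k=\lceil xs\rceil$, with $x>0$ small enough that $s+3k\le\rho s/2$ for large $s$. For $|J|=k$, let $\mathcal T_J$ be the subspace on which $e_i=0$ for all $i\notin J$.

Identify a two-row matrix with the complex vector (row 1) $+\,\mathrm i\,$(row 2). A block with $n=0$ becomes $(z,\mathrm iz,z')$. So on $\mathcal T_J$,
$$HB=A_1y_1+A_2y_2,\qquad |y_1|^2+|y_2|^2=\|H\|^2 .$$
Here $A_1$ is complex Gaussian with at most $s$ columns. The matrix $A_2$ is real Gaussian, independent of $A_1$, with at most $\rho s/2$ columns.

The projection of $A_1$ onto the orthogonal complement of the complex span of $A_2$ is complex Gaussian, with at least $(\rho/2-o(1))s$ rows. This projection and $A_2$ both have least singular value at least $1/C$, except with probability $e^{-s/C}$, where $C$ depends only on $\rho$. Bounding first $y_1$ and then $y_2$ gives $\|H\|\le C\|HB\|$ on $\mathcal T_J$. For small $x$, a union bound covers all $\binom Dk$ sets $J$.

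Now let $HB=0$. Let $J$ index the $k$ largest $e_i(H)$, and let $H'$ be the projection of $H$ onto $\mathcal T_J$. Then
$$\|H-H'\|\le k^{-1/2}\sum_ie_i(H),\qquad \|H'\|\le C\|(H-H')B\|\le C'\|H-H'\| .$$
These two bounds prove the lemma. ∎

**Theorem 2.** Under Assumption 1, let $\sigma=0$ and use the constrained form of the stages.

**(a)** If $\rho>9/4$, then w.h.p. there are positive weights, depending on $B$ and $\bar M$, for which $\bar M$ is the unique solution.

**(b)** If $\rho>\rho_*$, there are $\alpha>\beta>0$ and $\theta>0$, depending only on $\rho$ and $\kappa$, with the following properties.

* *Warm start.* Fix $\tau>0$ with $\mu((0,2\tau])<\theta^2$. W.h.p., one LCNR stage maps every $M'$ with $\mathcal L(M')\le\theta\tau$ exactly to $\bar M$.
* *Cold start.* Suppose $\delta(\mu)\le\theta^2/10$. Start from $M^0=0$ and compute $M^{l+1}$ with threshold $\tau_l=2^{1-l}/\theta$. W.h.p., the iterates equal $\bar M$ after a number of stages independent of $s$.

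**Proof.** Take $j=1$ for (a) and $j=2$ for (b). Fix a small $\epsilon$ with $\rho>\rho(f_j^+)$, and apply Lemma 3 to $f_j^+$. For $i\in S$,
$$V_i:=X_i-f_j^+(X_i)=W_iE,\qquad W_i\succeq\epsilon'I_2,\qquad \epsilon'=u'_\epsilon\epsilon\le1 .$$
Set $\lambda_i^0=\operatorname{tr}W_i$. For $j=2$ this is a constant, which we call $\beta$.

Outside $S$, set $\lambda_i^0=\alpha$. Let $V_i=\Lambda B_i^\top$ if this matrix has nuclear norm at most $\alpha-2$, and $V_i=0$ otherwise. Given $\Lambda$, these matrices $\Lambda B_i^\top$ are i.i.d. Gaussian with bounded variance. So for a large constant $\alpha$, w.h.p. $\sum_{i\notin S}\|\Lambda B_i^\top-V_i\|^2\le\zeta^2s$. Hence $HB=0$ implies
$$\sum_i\langle V_i,H_i\rangle\ge-2\zeta\sqrt s\,\|H\| .$$

Put $\Gamma_i=\|\bar M_i+H_i\|_2-\|\bar M_i\|_2$. For every $i$,
$$\lambda_i^0\Gamma_i\ge\langle V_i,H_i\rangle+\epsilon'e_i(H).$$
Outside $S$ this is norm duality. On $S$, use (1), split $W_i=(W_i-\epsilon'I_2)+\epsilon'I_2$, and note that $2d(H_i)=\langle E,H_i\rangle+\sqrt2|n(H_i)|$.

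Choose $\zeta=\epsilon'\gamma_1/4$ and put $\gamma_2=\epsilon'\gamma_1/2$. Lemma 4 gives
$$\sum_i\lambda_i^0\Gamma_i\ge\gamma_2\sqrt s\,\|H\|\qquad\text{whenever }HB=0 .\tag{6}$$
This proves (a).

For (b), let $\theta=\gamma_2/(2\alpha)$ and suppose $\mathcal L(M')\le\theta\tau$. The set $J=\{i:\|M_i'-\bar M_i\|_2>\tau\}$ has at most $\theta^2s$ elements. The LCNR weights agree with $\lambda^0$ outside $J\cup S_\tau$, where $S_\tau=\{i\in S:c_i\le2\tau\}$.

On $J$ we use $|\Gamma_i|\le\|H_i\|$. On $S_\tau$ the weight can only exceed $\lambda_i^0$, and $\Gamma_i\ge-\min(c_i,\|H_i\|)$. If $\bar M+H$ solves the stage, then $\sum_i\lambda_i\Gamma_i\le0$, so (6) gives
$$\theta\sqrt s\,\|H\|\le\sum_{S_\tau}\min(c_i,\|H_i\|).\tag{7}$$
The right side is at most $|S_\tau|^{1/2}\|H\|$. This forces $H=0$ when $|S_\tau|<\theta^2s$, which proves the warm-start claim.

Summing over dyadic intervals gives $\int_0^{2\tau}c\,d\mu\le4\delta\tau$. For fixed $\tau$, (7) therefore gives w.h.p.
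$$\mathcal L(\bar M+H)\le5\delta\tau/\theta\le\theta\tau/2 .$$
Since $\mathcal L(0)\le\sqrt2<\theta\tau_0$, induction gives $\mathcal L(M^l)\le\theta\tau_l$ for each fixed $l$. After finitely many stages, $\mu((0,2\tau_l])<\theta^2$, and all later iterates equal $\bar M$. ∎

### 5.3 Two landmarks per active basis

Let $\phi(c)=e^{-c^2/2}\int_0^ce^{u^2/2}du$, so that $\phi'=1-c\phi$. The scaled rotations $cQ$ form a four-dimensional cone. The next lemma bounds the risk of $\psi$ by this dimension minus the derivative of a nonnegative function.

**Lemma 5.** For all $c\ge0$,
$$R(c):=\mathbb E\|\psi(cE+G)-cE\|^2\le3+c\phi(c)=4-\phi'(c)\le30/7 .$$
Moreover, $\tilde\psi$ is Lipschitz, and $\sup_{c\ge0}\mathbb E\|((1-\chi)\psi)(cE+G)\|^2\to0$ as $N\to\infty$.

**Proof.** Write $X=cE+G$ and $A=x_1x_2\le m^2$. The linear Blaschke–Petkantschin formula [20, Theorem 7.2.1] states that
$$\int_{(\mathbb R^3)^2}\Phi=2\pi\,\mathbb E_z\int_{(z^\perp)^2}\Phi\,A,$$
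with $z$ uniform on the unit sphere. The variable $|z_3|$ is uniform on $[0,1]$. So for a function $\Phi$ of the singular values with polynomial growth,
$$\mathbb E\,\frac{\Phi(X)}{A}=\int_0^1e^{-c^2(1-t^2)/2}\,\mathbb E\,\Phi(X_t)\,dt,\tag{8}$$
where $X_t$ is $\operatorname{diag}(c,ct)$ plus a standard Gaussian $2\times2$ matrix.

At $X=[\operatorname{diag}(x_1,x_2)\ \ 0]$, the derivative of $Q$ in direction $H$ is
$$\begin{pmatrix}0&y&H_{13}/x_1\\-y&0&H_{23}/x_2\end{pmatrix},\qquad y=\frac{H_{12}-H_{21}}{x_1+x_2}.$$
Thus $\operatorname{div}Q=1/m+2m/A$. Since $\nabla m=Q/2$,
$$\operatorname{div}\psi=2+\frac{2(m^2-1)}{A},\qquad \|\nabla\psi\|\le C\,\frac{1+x_1^2}{A}.\tag{9}$$

The singular set $\{x_2=0\}$ has codimension two, so almost every line parallel to a coordinate axis misses it. By (8), $\|\nabla\psi\|$ and $\|\psi\|^2$ are integrable. Stein's identity [19] therefore applies:
$$R=\mathbb E\big[\|X-\psi\|^2+2\operatorname{div}\psi-6\big].$$
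Substitute $\|X-\psi\|^2=\|X\|^2/2-A+2/m^2$ and $4m^2=\|X\|^2+2A$, and use $2/m^2\le2/A$. This gives
$$R\le c^2+3+\mathbb E\,\frac{\|X\|^2-2-A^2}{A}.$$
Now $\mathbb E\|X_t\|^2=c^2+c^2t^2+4$ and $\mathbb E\det(X_t)^2=(c^2+1)(c^2t^2+1)+1$. By (8) and integration by parts,
$$R\le c^2+3-c^4\int_0^1t^2e^{-c^2(1-t^2)/2}dt=3+c\phi(c).$$

For the uniform bound, put $h=c\phi$. It satisfies $ch'=c^2-(c^2-1)h$, which equals $(9-2c^2)/7$ where $h=9/7$. So $h$ can cross this level only upward before $c=3/\sqrt2$, and only downward after it. At that point $h=3\operatorname{Daw}(3/2)<9/7$, since Dawson's integral has the value $\operatorname{Daw}(3/2)=0.42824\ldots$ [21]. Hence $h\le9/7$ everywhere.

We have $\|\psi\|\le C(1+x_1^2)/x_1$ and $\|\nabla\chi\|\le CNx_2/(1+x_1^2)$. With (9), these give $\|\nabla(\chi\psi)\|\le CN$. The map $\chi\psi$ extends continuously by zero, so it is Lipschitz. So is $\tilde\psi$, because $\xi$ varies only on a bounded set.

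For bounded $c$, the last claim follows by dominated convergence. For $c\ge1$ and $N\ge13$, $\chi=1$ unless $\|G\|>c/2$. Also $\mathbb E\|\psi\|^4\le C(1+c^4)$, because $m\ge\|X\|/2$ and $\|X\|^{-4}$ is locally integrable in six dimensions. Cauchy–Schwarz then shows that the expectation tends to 0 as $c\to\infty$, uniformly in $N\ge13$. ∎

**Theorem 3.** Under Assumption 1, let $\rho_0$ be any applicable one of the following:

1. $\rho_0=2$, if $\kappa=1$ and $\mu$ has a nonincreasing density;
2. $\rho_0=15/7$, if $\kappa=1$;
3. $\rho_0=2+C_0\,\delta\log(e\kappa/\delta)$ for any $\kappa$, where $\delta=\delta(\mu)$ and $C_0$ is an absolute constant.

If $\rho_0/\rho<r<1$, there are $N,T$ such that, for every fixed $t$, iteration (2) satisfies in probability
$$\lim_{s\to\infty}\mathcal L(M^t)^2\le2r^t+\frac{2\rho r}{1-r}\,\sigma^2 .$$

**Proof.** Apply Lemma 2 to $H^t=M^t-\bar M$, with $g(c)=-c$ and
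$$F_t(X,c)=v_t\tilde\psi\big((cE+X)/v_t\big)-cE .$$
Let $\tilde R$ be the risk of $\tilde\psi$, and let $\ell_t=\lim\mathcal L(M^t)^2$. Then $\ell_0\le2$ and
$$v_t^2=\sigma^2+\frac{\ell_t}{2\rho},\qquad \ell_{t+1}=v_t^2\,\mathcal R(v_t),\qquad \mathcal R(v)=\int\tilde R(c/v)\,d\mu(c)+(\kappa-1)\tilde R(0).$$
All $v_t$ are positive because $\tilde\psi$ is not constant. It suffices to show $\sup_v\mathcal R(v)\le2\rho r$, since then $\ell_{t+1}\le r\ell_t+2\rho r\sigma^2$.

By Lemma 5 and Minkowski's inequality, omitting $\chi$ changes $\sqrt{\mathcal R}$ by an amount that tends to 0 as $N\to\infty$, uniformly in $v$. So it is enough to prove $\mathcal R\le2\rho_0$ with $\chi$ omitted.

In cases 1 and 2, take $T=0$. Case 2 is then immediate from Lemma 5. In case 1, the law of $c/v$ is a mixture of uniform laws on intervals $(0,u)$, and
$$\frac1u\int_0^uR(c)\,dc\le4-\frac{\phi(u)}u<4 .$$

In case 3, let $T$ be at least a large absolute constant $T_0$. Then $\|\xi\psi(X)\|\le\|X\|\,\mathbf 1\{\|X\|>T\}$. The risk $R_T$ of $\xi\psi$ satisfies
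$$R_T(0)\le Ce^{-T^2/4},\qquad R_T(c)\le\begin{cases}4,&c\le1,\\ 20c^2,&1<c\le4T,\\ 4+C/c^2,&c>4T.\end{cases}$$
All but the last bound follow from the norm bound on $\xi\psi$. For the last, $\xi=1$ unless $\|G\|>c/2$, and $c\phi(c)=1+O(c^{-2})$.

Every dyadic interval has mass at most $\delta$ under the law of $c/v$. Summing the two geometric series gives
$$\mathcal R(v)\le4+C\delta T^2+C\kappa e^{-T^2/4}.$$
Take $T^2=T_0^2+4\log(\kappa/\delta)$. ∎

The converse is a standard rate–distortion argument, in the spirit of [22].

**Theorem 4.** Under Assumption 1, let the $Q_i$ be uniform and independent of each other and of the scales. Suppose $\mu$ has a nonincreasing density and $\int\log(1/c)\,d\mu<\infty$. There is $\gamma=\gamma(\mu,\rho)>0$ such that, for $0<\sigma\le1$, every estimator satisfies
$$\liminf_{s\to\infty}\mathbb E\,\mathcal L(\hat M)^2\ge\gamma\,\sigma^\rho ,$$
even if it knows $S$. In particular, a limiting mean squared error of $O(\sigma^2)$ is impossible for $\rho<2$.

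**Proof.** The density of $\mu$ is at most $1/c$. Surface measure on the cone of scaled rotations is proportional to $c^3\,dc\,dQ$, and it gives each ball of radius $u$ mass at most $Cu^4$. Hence for every matrix $X$ and every $\ell>0$,
$$\mathbb E\big[c_i^4\,e^{-\|\bar M_i-X\|^2/\ell}\big]\le C\ell^2 .$$
Take $\ell=\mathbb E\mathcal L(\hat M)^2$. The Donsker–Varadhan inequality gives
$$\sum_SI(\bar M_i;\hat M_i)\ge s\big(2\log(1/\ell)-C\big).$$
The blocks are independent, so this sum is at most $I(\bar M;Y\mid B)$. Each of the $2p$ entries of $\bar MB$ has variance at most $s/p$, so $I(\bar M;Y\mid B)\le p\log(1+s/(p\sigma^2))$. Comparing the two bounds proves the theorem. ∎

### 5.4 Discussion

The theorems separate reweighting from efficient recovery. If $D=s$ and $15/7<\rho<9/4$, then without noise iteration (2) reaches arbitrarily small error for every $\mu$, while every stage solution stays inaccurate. For any overcompleteness $\kappa$, the same holds at each $\rho\in(2,9/4)$ for scales $c=U^k$ with $k$ large enough. Theorem 4 also applies to these scales.

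They also give the leak a geometric role. The penalty on a large block is the only part of a stage that encourages orthogonal rows. If $\beta=0$ and $3\mu((\tau,1])>\rho$, the stage reweighted at the true pose has a whole line of minimizers. The capped norm therefore needs $3s$ landmarks as $\tau\to0$. A positive leak lowers the local threshold to $\rho_*s$, and by Theorem 1(b) no concave regularizer lowers it further. This agrees with the instability of the capped norm reported in [1].

Our results are asymptotic and concern Gaussian dictionaries, not learned ones. Theorem 3 needs $\mu$ to set its scalars, and it gives arbitrarily small error rather than finite termination. Theorem 1 holds even when all bases share one rotation, whereas Theorem 4 uses independent rotations. We leave open whether $15/7$ can be lowered to 2 for all $\mu$, and the cold-start threshold for overcomplete dictionaries with concentrated scales.

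## 6. Conclusion

For Gaussian dictionaries, LCNR already has the best landmark threshold for local exact recovery among concave regularizers, namely $2.6007\ldots$ per active basis. Oracle weights lower it to $9/4$ and no further. Polar shrinkage leaves the relaxation and converges geometrically above the optimal value 2, for sufficiently spread scales or for $D=s$ with a nonincreasing scale density.
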